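# Continuous versus Pulsed Chemotherapy in a Reaction–Diffusion Model: A Concavity Dichotomy, a Global Turnpike Theorem, and the Effect of a State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a time-independent dose is the best long-run therapy in a logistic reaction–diffusion tumour model with a nonlinear boundary condition. The dose may vary freely in space and time between given bounds. The cost is a weighted tumour burden $\int j(u)$, with $j$ increasing, plus a strictly convex power of the dose. Without a state constraint, a time-independent dose is long-run optimal for all time-independent data if and only if $j$ is concave. For concave $j$, optimally treated tumours obey a comparison principle, although the control problem is not convex. For time-independent or periodic data, positive initial densities and all but countably many weights, this yields a uniform turnpike theorem with no smallness or controllability assumption. For almost every weight at which eradication is not optimal, the convergence is exponential. Finally, in suitable heterogeneous tissues, a burden constraint imposed at all times makes pulsed therapy cheaper than every feasible time-independent therapy by an arbitrarily large factor.

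**Keywords:** Bilinear optimal control; Cancer chemotherapy; State constraints; Comparison principle; Submodularity; Turnpike property.

## 1. Introduction and Problem Statement

### 1.1. Motivation

A cytotoxic drug can be given without interruption, as in metronomic therapy, or in pulses separated by rest. In a spatial model the dose can also move from one region to another. It is therefore not clear that an optimal treatment ever settles down, even if the tissue does not change.

Lassounon, Belmiloudi and Haddou [1] describe the tumour density $u$ under a drug concentration $\varphi$ by

$$
\begin{cases}
\partial_t u+\mathcal Au=f(u)-\varphi u&\text{in }(0,T)\times\Omega,\\
-D\nabla u\cdot\mathbf n=h(u)&\text{on }(0,T)\times\Gamma,\\
u(0)=u_0,\qquad a\le\varphi\le b,
\end{cases}\tag{1.1}
$$

where $\Gamma=\partial\Omega$ and

$$
\mathcal Au=-\operatorname{div}(D\nabla u),\qquad f(u)=K_2u-K_1u^{\rho_1},\qquad h(u)=K_3u^{\rho_2}.
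$$

We have absorbed their calibration constant into $\varphi$. We consider the cost

$$
J_{s,t}(u,\varphi)=\int_s^t\!\!\int_\Omega\Big(\kappa\,j(u)+\frac{\varphi^p}{p}\Big),\qquad\kappa>0,\tag{1.2}
$$

with or without the state constraint

$$
\int_\Omega g(u(t))\le\zeta\quad\text{for all }t.\tag{1.3}
$$

The case treated in [1] is $j(u)=u^2/2$ and $g(u)=u^2$. That paper proves existence of optimal controls, derives first-order conditions and computes metronomic treatments. It introduces (1.3) to prevent fluctuations, and it proposes schedules with rest days for future study. Three questions remain. Is continuous dosing optimal? Do optimal treatments stop fluctuating? Does the constraint help them to do so? First-order conditions alone cannot decide, because the problem is not convex.

For linear growth, temporal variation of the coefficient cannot lower the growth rate [2], which favours constant dosing. The total population under Gompertz growth is optimised in [3]. The convergence of long optimal trajectories to an optimal steady or periodic regime is called the turnpike property. The exponential turnpike theorems for nonlinear parabolic equations in [4, 5, 6] are local or require a small target, and [7] uses controllability and a target that is itself a steady state. Removing smallness is raised as an open problem in [7, 8]. For bilinear control, [9] proves an integral turnpike property for a linear equation under a nondegeneracy assumption. For a logistic harvesting game, [10] proves convergence to equilibrium under a gradient condition on the equilibrium.

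Under assumptions (H1) and (H2) below, we prove the following.

- **Comparison principle.** For concave $j$ and without (1.3), any two optimal states of the same problem are ordered, and a larger tumour stays larger under optimal treatment (Theorem 3.1). This covers the total cell number, $j(u)=u$.
- **Continuous therapy and turnpike.** In the same setting, a time-independent dose is long-run optimal for time-independent data. For a periodic calendar of treatment days, it is long-run optimal to repeat one cycle (Theorem 3.2). For all but countably many $\kappa$, every optimal state approaches a single regime, away from the ends of the time interval. The rate is exponential for almost every $\kappa$ at which this regime is not zero (Theorem 3.3).
- **Necessity of concavity.** For every nonconcave $j$, including that of [1], there are time-independent data for which pulses beat every time-independent dose (Theorem 4.1).
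- **Effect of the state constraint.** Under (1.3), and for suitable time-independent data, pulses win by an arbitrarily large factor. This happens even for $j(u)=g(u)=u$ (Theorem 4.2).

The main tool is Lemma 3.1, which replaces two crossing treatments by two new ones at no extra cost. The usual replacement by the minimum and the maximum of the states is unavailable, since these are in general not states. Several other ingredients have classical antecedents. Monotonicity of optimal paths was proved by Hartl [11] for one state variable, and lattice methods are developed in [12, 13]. Ordered minimisers are central in Moser's theory [14]. Generic uniqueness through differentiability of the value follows Mañé [15], and our sorting argument is in the spirit of Lorentz [16]. Monotone iterations for logistic optimality systems appear in [17].

Section 2 collects stability properties of (1.1), which are proved in Appendix A. Section 3 treats concave burdens, Section 4 constructs the tissues in which pulses win, and Section 5 concludes.

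### 1.2. Definitions and General Assumptions

**(H1)** The domain $\Omega\subset\mathbb R^m$, $m\ge1$, is smooth, bounded and connected, and $\rho_1,\rho_2,p>1$. The functions $D,K_1,K_2,K_3,a,b$ of $(t,x)$ are measurable, bounded and nonnegative, with $a\le b$. The functions $D$ and $K_1$ have positive lower bounds. All six are invariant under time shifts in $\mathbb G$, where $\mathbb G=\mathbb R$ (time-independent data) or $\mathbb G=\mathbb Z$ (data of period 1). The initial density $u_0\in C(\overline\Omega)$ is strictly positive.

**(H2)** The burden $j$ belongs to $C([0,\infty))\cap C^2((0,\infty))$, with $j(0)=0$ and $j'>0$ on $(0,\infty)$.

The bound $b$ may vanish on rest days and outside a treatment region. Put $\sigma=\rho_1-1$ and fix a constant $M$ larger than $\max u_0$ and $\sup(K_2/K_1)^{1/\sigma}$.

A *control* is a measurable $\varphi$ with $a\le\varphi\le b$. A *pair* $(u,\varphi)$ consists of a control and a weak solution $u$, called a *state*, whose initial value is continuous with values in $(0,M]$. A *protocol* is a $\mathbb G$-invariant control. We write $Q_k=(k,k+1)\times\Omega$. The symbol $\langle\cdot,\cdot\rangle$ is the product of $L^2(\Omega)$, and $\wedge,\vee$ denote minimum and maximum.

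## 2. Well-Posedness and Stability

We use three standard facts on parabolic equations with bounded measurable coefficients.

**(S1)** The comparison principle holds for bounded weak subsolutions and supersolutions. States are global and continuous, with $0<u\le M$. Those starting from $u_0$ stay below $M$ strictly. Since $u>0$, a state determines its control.

**(S2)** Let $\partial_tz+\mathcal Az+q_1z=F$ and $D\nabla z\cdot\mathbf n+q_2z=G$ on $[s,s+2]$, with $q_1,q_2$ bounded and $q_2\ge0$. Then, for some $\alpha>0$,

$$
\|z\|_{C^\alpha([s+1,s+2]\times\overline\Omega)}\le C\big(\|z(s)\|_{L^1}+\|F\|_\infty+\|G\|_\infty\big).
$$

The supremum norm on $[s,s+2]$ obeys the same bound with $\|z(s)\|_\infty$. In particular, weak-* convergence of controls and uniform convergence of initial values imply locally uniform convergence of states.

**(S3)** Every solution with values in $[0,M]$ satisfies $\max u(s)\le C_H\min u(t)$ for $s,t\ge1$ and $|s-t|\le1$. For states this extends to $s,t\ge0$, with a constant depending also on $\min u(0)$.

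The interior forms of (S2) and (S3), and the strong maximum principle for weak supersolutions, are in [18, 19]. To reach the boundary, extend the boundary coefficients constantly along normals. The boundary integrals then become interior divergence terms with bounded coefficients, and one flattens and reflects.

The next two lemmas are uniform versions of familiar facts on sublinear equations [20].

**Lemma 2.1 (Loss of memory).** *Let $u,v$ be states with the same control $\varphi$ and with initial values at least $\delta>0$. There are $C,\gamma>0$, depending only on $\delta$ and the data, such that the following holds, from any starting time.*

*(i) We have $\int_0^\infty\|u-v\|_\infty^{\rho_1}\,dt\le C$. Hence $\int_0^T\!\int_\Omega|j(u)-j(v)|=o(T)$, uniformly in $u,v,\varphi$.*

*(ii) If $u\ge\delta$ on $[0,t]$, then $\|u(t)-v(t)\|_\infty\le Ce^{-\gamma t}\|u(0)-v(0)\|_\infty$.*

*(iii) If $u\ge\delta$ on $[0,t]$ and $q\ge0$ is bounded, then every solution of*

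$$
-\partial_ty+\mathcal Ay=(f'(u)-\varphi-q)y,\qquad D\nabla y\cdot\mathbf n+h'(u)y=0
$$

*satisfies $\|y(0)\|_\infty\le Ce^{-\gamma t}\|y(t)\|_\infty$.*

**Lemma 2.2 (Periodic states).** *Let $\varphi$ have integer period $L$, and let $U$ be its state starting from $M$. Then $U(\cdot+nL)$ decreases to an $L$-periodic solution $u_\varphi$, which is zero or strictly positive. It lies below every strictly positive $L$-periodic supersolution, and there is no other positive $L$-periodic solution. It is time-independent if $\varphi$ and the data are. The map $\varphi\mapsto u_\varphi$ is continuous from the weak-\* topology to the uniform topology.*

## 3. Optimal Control Problem with a Concave Burden

### 3.1. Problem Setting

For any burden, define

$$
V_T(v)=\min_{u(0)=v}J_{0,T}(u,\varphi),\qquad \bar V(\kappa)=\min_{\varphi\text{ protocol}}J_{0,1}(u_\varphi,\varphi).
$$

Both minima exist, by (S2) and Lemma 2.2. The function $V_T$ is nondecreasing, and $\bar V$ is concave in $\kappa$. By Lemmas 2.1 and 2.2, $J_{0,1}(u_\varphi,\varphi)$ is the long-run average cost of the protocol $\varphi$ from any initial value. An optimal protocol $\bar\varphi$ gives

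$$
J_{s,s+L}(u,\bar\varphi)\le L\bar V+o(L),\tag{3.1}
$$

uniformly in $s$ and $u(s)$.

**In the rest of Section 3, $j$ is concave and (1.3) is not imposed.**

We also use the cost $J_{0,T}+\langle\pi,u(T)\rangle$, with a bounded *terminal weight* $\pi\ge0$. The usual first-order conditions [1, 21] give, for each optimal pair, an adjoint state $P\ge0$ with $P(T)=\pi$ and

$$
-\partial_tP+\mathcal AP=(f'(u)-\varphi)P+\kappa j'(u),\qquad D\nabla P\cdot\mathbf n+h'(u)P=0,\tag{3.2}
$$

$$
\varphi=\Phi(uP),\qquad\Phi(r)=b\wedge\big(a\vee r^{1/(p-1)}\big).\tag{3.3}
$$

The function $\Phi$ is nondecreasing, and it is uniformly Lipschitz as a function of $\log r$.

Let $P\ge0$ solve (3.2) along any pair $(u,\varphi)$, and let $v$ be another state with control $\varphi$. Test the equation of $v-u$ with $P$. Since $f$, $-h$ and $j$ are concave,

$$
J_{s,t}(v,\varphi)+\langle P(t),(v-u)(t)\rangle\le J_{s,t}(u,\varphi)+\langle P(s),(v-u)(s)\rangle.\tag{3.4}
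$$

It follows that *the restriction of an optimal pair to $[s,t]$ is optimal for the initial value $u(s)$ and the terminal weight $P(t)$.* Indeed, a better control on $[s,t]$, continued by $\varphi$, would lower the total cost by (3.4) on $[t,T]$.

### 3.2. Comparison Principle for Optimal States

**Lemma 3.1 (Uncrossing).** *Let $(u_1,\varphi_1)$ and $(u_2,\varphi_2)$ be pairs on $[0,T]$ or $[0,\infty)$. There are pairs $(w,\psi_1)$ and $(v,\psi_2)$, starting from $u_1(0)\wedge u_2(0)$ and $u_1(0)\vee u_2(0)$, such that*

$$
w\le u_1\wedge u_2,\qquad w+v\le u_1+u_2,\qquad\psi_1^p+\psi_2^p\le\varphi_1^p+\varphi_2^p.
$$

*If $w+v\equiv u_1+u_2$, then $w=u_1\wedge u_2$. The same holds when $\epsilon(M-u)$, $\epsilon>0$, is added to $f$.*

**Proof.** At each $(t,x)$, let $i$ be the index of the larger dose and $k$ the other index, with $i=1$ in case of equality. For $\eta>0$ put

$$
\theta=\frac{(u_i-w)^+}{(u_1-w)^++(u_2-w)^++\eta},\qquad
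\psi_1=\varphi_i-\theta(\varphi_i-\varphi_k),\qquad
\psi_2=\varphi_k+\theta(\varphi_i-\varphi_k).
$$

The feedback $\psi_1$ is Lipschitz in $w$. So (1.1), with this feedback and initial value $u_1(0)\wedge u_2(0)$, has a solution $w$.

For $l=1,2$, we have $\psi_1\ge\varphi_l$ on $\{w>u_l\}$. Testing the equation of $w-u_l$ with $(w-u_l)^+$ and using Gronwall's lemma gives $w\le u_l$. With $z=u_1+u_2-w$, it follows that

$$
\psi_1w+\psi_2z-\varphi_1u_1-\varphi_2u_2=(\varphi_i-\varphi_k)\big[\theta(z-w)-(u_i-w)\big]=-\eta\,\theta\,(\varphi_i-\varphi_k).
$$

Let $\eta\to0$ along a subsequence. The controls converge weakly-* and $w$ converges locally uniformly. The limits $\psi_1,\psi_2$ lie between $\varphi_1$ and $\varphi_2$ and have sum $\varphi_1+\varphi_2$. Hence they are controls and satisfy the third inequality. Moreover $\psi_1w+\psi_2z=\varphi_1u_1+\varphi_2u_2$, so

$$
\begin{aligned}
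\partial_tz+\mathcal Az-f(z)+\psi_2z&=f(u_1)+f(u_2)-f(w)-f(z),\\
D\nabla z\cdot\mathbf n+h(z)&=h(w)+h(z)-h(u_1)-h(u_2).
\end{aligned}
$$

Both right-hand sides are nonnegative, because $w\le u_1,u_2\le z$ and $w+z=u_1+u_2$. Thus $z$ is a supersolution for $\psi_2$, and the state $v$ with control $\psi_2$ and initial value $z(0)$ satisfies $v\le z$. If $v\equiv z$, the first right-hand side vanishes. Strict concavity of $f$ then gives $w=u_1\wedge u_2$. ∎

Concavity gives $j(w)+j(z)\le j(u_1)+j(u_2)$. Therefore, for all $\kappa_1,\kappa_2\ge0$,

$$
(\kappa_1\vee\kappa_2)\,j(w)+(\kappa_1\wedge\kappa_2)\,j(v)\le\kappa_1j(u_1)+\kappa_2j(u_2).\tag{3.5}
$$

**Theorem 3.1 (Comparison principle).** *Let $j$ be concave. For $i=1,2$, let $(u_i,\varphi_i)$ be optimal on $[0,T]$ for the initial value $u_i(0)$, the weight $\kappa_i$ and the terminal weight $\pi_i$. Assume*

$$
u_1(0)\le u_2(0),\qquad\kappa_1\ge\kappa_2>0,\qquad\pi_1\ge\pi_2\ge0.
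$$

*Then $u_1\le u_2$ everywhere or $u_2\le u_1$ everywhere. The first alternative holds if $u_1(0)\not\equiv u_2(0)$ or $\kappa_1>\kappa_2$.*

**Proof.** Apply Lemma 3.1. Use (3.5) for the burden, and (3.5) with $j(u)=u$ for the terminal terms. The two new pairs cost no more in total than the old ones, so they are optimal for the respective problems and equality holds in (3.5). This forces $w+v\equiv u_1+u_2$, hence $w=u_1\wedge u_2$. It also forces $w=u_1$ if $\kappa_1>\kappa_2$.

Fix $l\in\{1,2\}$. Let $P$ and $P_l$ be the adjoint states of $w$ and $u_l$. Since $w\le u_l$, we have

$$
f'(u_l)\le f'(w),\qquad h'(u_l)\ge h'(w),\qquad\kappa_lj'(u_l)\le\kappa_1j'(w).
$$

Also $\Phi(u_lP_l)P_l\ge\Phi(wP)P$ on $\{P_l>P\}$. Testing the difference of the adjoint equations with $(P_l-P)^+$ gives $P_l\le P$. Consequently

$$
(\varphi_l-\psi_1)w\le\big[\Phi(u_lP)-\Phi(wP)\big]w\le Cw\log(u_l/w)\le C(u_l-w).
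$$

So $u_l-w\ge0$ satisfies $(\partial_t+\mathcal A+C)(u_l-w)\ge0$. By the strong maximum principle, once it is positive somewhere, it is positive throughout $\Omega$ at all later times. Since $(u_1-w)(u_2-w)=0$, one factor vanishes identically. If $u_1(0)\not\equiv u_2(0)$, it is the first. ∎

**Corollary 3.1.** *For concave $j$ and fixed $u_0,T$, the optimal control is unique for all but countably many $\kappa$. For every $\kappa$, each optimal control inherits the spatial symmetries of the data.*

**Proof.** Ordered states with the same integral coincide, which proves the second assertion. For each $\kappa$, consider the smallest interval containing the integrals of the optimal states. By Theorem 3.1 these intervals have disjoint interiors, so all but countably many are points. ∎

### 3.3. Long-Run Optimality of Protocols

**Theorem 3.2.** *If $j$ is concave, then for every $\kappa>0$,*

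$$
V_T(M)\ge T\,\bar V(\kappa)\quad(0<T\in\mathbb G),\qquad\lim_{T\to\infty}\frac{V_T(u_0)}T=\bar V(\kappa).
$$

**Proof.** Add $\epsilon(M-u)$ to $f$. For $r>0$, let $W(v)$ be the least cost on $[0,\infty)$ from the initial value $v$, with discount factor $e^{-rt}$. The function $W$ is nondecreasing, and the optimal states form a nonempty set that is compact for locally uniform convergence.

If $v\le v'$, uncrossing optimal pairs for $v$ and $v'$ gives an optimal state for $v$ that lies below both. Hence the optimal state minimising $\int_0^\infty\!\int_\Omega e^{-t}u$ is the least optimal state. Call it $t\mapsto S_tv$. The same observation shows that $S_t$ is order preserving.

Tails and concatenations of optimal pairs are optimal. So $S_{t+s}=S_tS_s$ for $0<s\in\mathbb G$. Since $S_sM\le M$, we obtain

$$
S_{t+s}M\le S_tM.
$$

Therefore $S_{n+t}M$ decreases, as $n\to\infty$, to a $\mathbb G$-invariant solution $v(t)$, whose control $\psi$ is a weak-* limit of the shifted controls. The added source and (S3) give $v>0$. Thus $v$ determines $\psi$, and $\psi$ is a protocol. Since $v$ is a supersolution of (1.1), Lemma 2.2 gives $v\ge u_\psi$. By lower semicontinuity,

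$$
W(M)\ge\liminf_nW(S_nM)\ge\sum_{k\ge1}e^{-rk}J_{0,1}(v,\psi)\ge\frac{\bar V}{e^r-1}.
$$

Now take any control $\varphi$ on $[0,T]$, with $T\in\mathbb G$, and let $u^\epsilon$ be its modified state from $M$. Then $W(M)\le J_{0,T}(u^\epsilon,\varphi)+e^{-rT}W(M)$, so

$$
J_{0,T}(u^\epsilon,\varphi)\ge\frac{1-e^{-rT}}{e^r-1}\,\bar V.
$$

Letting $r\to0$ and then $\epsilon\to0$ proves the first assertion. The second follows from Lemma 2.1(i) and (3.1). ∎

### 3.4. A Rearrangement Inequality in Time

Fix $\kappa$ and an optimal protocol $\bar\varphi$. Put $\bar u=u_{\bar\varphi}$ and $\beta_k(u)=\int_{Q_k}|j(u)-j(\bar u)|$. For constants $|\eta|\le\kappa/2$ and $\beta\ge0$, define

$$
F(\eta)=\bar V(\kappa+\eta)-\bar V(\kappa)-\eta\int_{Q_0}j(\bar u),\qquad
\Psi(\beta)=\max_{0\le\eta\le\kappa/2}\big[\eta\beta+F(\eta)+F(-\eta)\big].
$$

We have $F\le0=F(0)$, and $\Psi$ is nonnegative, nondecreasing and convex. If $\bar V$ is differentiable at $\kappa$, then $F(\eta)=o(\eta)$, so $\Psi(\beta)>0$ for $\beta>0$. If $\bar V$ has a second-order expansion at $\kappa$, then $F(\eta)\ge-C\eta^2$, so $\Psi(\beta)\ge c\beta^2$ for bounded $\beta$.

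**Proposition 3.1.** *Every control $\varphi$ of integer period $L$ satisfies*

$$
J_{0,L}(u_\varphi,\varphi)-L\bar V(\kappa)\ \ge\ \frac12\sum_{k=0}^{L-1}\Psi\big(\beta_k(u_\varphi)\big).\tag{3.6}
$$

**Proof.** For a bounded $L$-periodic weight $\omega(t,x)\ge0$, let $\Lambda(\omega)=\lim_nV_{nL}(M)/(nL)$, where $\omega$ replaces $\kappa$ in the cost. The limit exists by subadditivity. Restarting from $M$ at time $1$ gives $\Lambda(\omega)\le\Lambda(\omega(\cdot+1))$, and periodicity turns this into an equality. Lemma 3.1 and (3.5) give

$$
\Lambda(\omega\vee\omega')+\Lambda(\omega\wedge\omega')\le\Lambda(\omega)+\Lambda(\omega').\tag{3.7}
$$

By Theorem 3.2, the formula

$$
F(\eta)=\Lambda(\kappa+\eta)-\bar V(\kappa)-\frac1L\int_0^L\!\!\int_\Omega\eta\,j(\bar u)
$$

extends $F$ to $L$-periodic functions $\eta$. The extension is invariant under integer shifts and satisfies (3.7). Using $\bar\varphi$ as a competitor shows that $F\le0$.

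Let $\eta$ equal the constant $\eta_k\in[0,\kappa/2]$ on $Q_k$, for $0\le k<L$. At each point, its $L$ integer translates take the values $\eta_0,\dots,\eta_{L-1}$ in some order. Sort these functions by repeatedly replacing two neighbours by their minimum and maximum. This produces constant functions, and (3.7) yields

$$
\sum_kF(\pm\eta_k)\le LF(\pm\eta).
$$

For a measurable $L$-periodic set $E$, (3.7) and $F\le0=F(0)$ also give

$$
F(\pm\eta)\le F(\pm\eta1_E)+F(\pm\eta1_{E^c})\le F(\pm\eta1_E).
$$

Denote the left-hand side of (3.6) by $e$, and take $E=\{u_\varphi<\bar u\}$. Using $\varphi$ as a competitor for both weights below, we find

$$
\sum_k\big[F(\eta_k)+F(-\eta_k)\big]\le LF(\eta1_E)+LF(-\eta1_{E^c})\le2e-\sum_k\eta_k\beta_k(u_\varphi).
$$

Optimising each $\eta_k$ proves (3.6). ∎

**Corollary 3.2.** *Let $\bar V$ be differentiable at $\kappa$. Consider pairs on $[0,L]$, with integers $L\to\infty$, whose initial values have a common positive lower bound and whose costs are at most $L\bar V+o(L)$. Then $L^{-1}\sum_{k<L}\beta_k(u)\to0$.*

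**Proof.** By Lemma 2.1(i) we may assume $u(0)=M$. Extend the control with period $L$. Then $u_\varphi\le u$, and $J_{0,L}(u_\varphi,\varphi)\ge L\bar V$ by (3.6). So both $\int_0^L\!\int_\Omega|j(u)-j(u_\varphi)|$ and the left-hand side of (3.6) are $o(L)$. Jensen's inequality for $\Psi$ concludes the proof. ∎

### 3.5. The Turnpike Theorem

Being concave, $\bar V$ is differentiable outside a countable set and has a second-order expansion almost everywhere.

**Theorem 3.3 (Global turnpike).** *Let $j$ be concave and let $\bar V$ be differentiable at $\kappa$. Then all optimal protocols have the same state $\bar u$. Moreover, every optimal pair $(u,\varphi)$ for $V_T(u_0)$ satisfies the following.*

*(i) There is a function $\omega$, independent of $T$ and of the pair, with $\omega(L)\to0$ as $L\to\infty$, such that*

$$
\|u(t)-\bar u(t)\|_\infty\le\omega\big(t\wedge(T-t)\big).
$$

*(ii) If $\bar u\not\equiv0$ and $\bar V$ has a second-order expansion at $\kappa$, there are $C,\mu>0$, independent of $T$ and of the pair, such that for almost every $t\in[0,T]$,*

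$$
\|u(t)-\bar u(t)\|_\infty+\|\varphi(t)-\bar\varphi(t)\|_\infty\le C\big(e^{-\mu t}+e^{-\mu(T-t)}\big).
$$

**Proof.** Uniqueness of $\bar u$ is (3.6) with $L=1$. Put $N=\lfloor T\rfloor$.

*Step 1: uniform bounds when $\bar u>0$.* Fix $\delta<\min u_0$ with $0<C_H\delta<\frac12\min\bar u$. Let $s$ be an integer with $\max u(s)<\delta\le\max u(s-1)$. Let $t$ be the first later integer with $\min u(t)\ge\delta$, or $t=N$ if there is none. By (S3), $u(s)\ge c\delta$, and $u\le C_H\delta$ on $[s,t]$.

With $L=t-s$, dynamic programming and (3.1) give

$$
\begin{aligned}
J_{s,t}(u,\varphi)&=V_{T-s}(u(s))-V_{T-t}(u(t))\\
&\le V_{T-t}(u(s))-V_{T-t}(u(t))+L\bar V+o(L).
\end{aligned}
$$

Either $u(s)\le u(t)$ or $T-t<1$. In both cases the cost is at most $L\bar V+o(L)$. Since $u\le\frac12\min\bar u$ on $[s,t]$, Corollary 3.2 bounds $L$ independently of $T$.

Every integer $n$ with $\max u(n)<\delta$ lies in such an interval. By (S3), and then Lemma 2.1(iii) applied to (3.2), there are constants independent of $T$ such that

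$$
u\ge\delta_1>0,\qquad0\le P\le\Pi\qquad\text{on }[0,T].\tag{3.8}
$$

*Step 2: proof of (i).* Let $U^+$ be an optimal state on $[0,L]$ for the initial value $M$ and terminal weight $0$. Take integers $L\le n\le T-L$ and $0\le k<L$. The restriction of $u$ to $[n-k,n-k+L]$ is optimal for a nonnegative terminal weight, and it starts strictly below $M$. Theorem 3.1 gives $u(n+t)\le U^+(k+t)$ for $0\le t\le1$. Hence

$$
\int_{Q_n}\big(j(u)-j(\bar u)\big)^+\le\min_{k<L}\beta_k(U^+),
$$

which tends to zero as $L\to\infty$, by Corollary 3.2.

If $\bar u=0$, there is no negative part to estimate. If $\bar u>0$, let $U^-$ be optimal on $[0,L]$ for the initial value $\delta_1/2$ and terminal weight $\Pi$. Its running cost is at most $L\bar V+o(L)$. By (3.8) and Theorem 3.1, $u(n+t)\ge U^-(k+t)$, which controls the negative part in the same way. Equicontinuity, from (S2), now gives (i).

*Step 3: the limiting adjoint state.* From now on, assume the hypotheses of (ii). Shift $(u,P,\varphi)$ by integers $n$ with $n\to\infty$ and $T-n\to\infty$. By (i), (3.8) and (S2), a subsequence converges to $(\bar u,\bar P,\bar\varphi)$. Here $\bar P$ is a bounded solution of (3.2) on $\mathbb R$, and $\bar\varphi=\Phi(\bar u\bar P)$. By Lemma 2.1(iii) such a solution is unique, so $\bar P$ has period 1. It is strictly positive because its source is.

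Put $z=u-\bar u$ and $y=P-\bar P$. The properties of $\Phi$ give

$$
\varphi-\bar\varphi=\big[\Phi(uP)-\Phi(\bar uP)\big]+\big[\Phi(\bar uP)-\Phi(\bar u\bar P)\big]=O(|z|)+qy,\tag{3.9}
$$

with $0\le q\le C$. Consequently

$$
-\partial_ty+\mathcal Ay=(f'(\bar u)-\bar\varphi-qP)y+O(|z|),\qquad D\nabla y\cdot\mathbf n+h'(\bar u)y=O(|z|).
$$

For $1\le k<N$, let $z_k,y_k$ be the supremum norms of $z,y$ on $Q_k$, and let $\beta_k=\beta_k(u)$. For all other integers $k$, set $z_k=y_k=\beta_k=1$. Write $d_k=z_k+y_k$. Then, for every $k\in\mathbb Z$ and $\epsilon>0$,

$$
y_k\le C\sum_{l\ge k}e^{-\gamma(l-k)}z_l,\qquad z_k\le\epsilon(d_{k-1}+d_k)+C_\epsilon\beta_k.\tag{3.10}
$$

The first bound follows from Lemma 2.1(iii) and (S2), by superposition over unit intervals. The second follows from (S2) for $z$ and interpolation between $C^\alpha$ and $L^1$.

*Step 4: a window estimate.* We claim that, for some integer $L_0$ and all integers $1\le s<t<N$ with $t-s\ge L_0$,

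$$
\sum_{k=s}^{t-1}\beta_k^2\le Cd^2,\qquad d:=d_s+d_t.\tag{3.11}
$$

Repeat $\varphi|_{[s,t]}$ periodically, and let $v$ be the periodic state given by Lemma 2.2. For large $L_0$, Lemma 2.1(ii) shows that the period map sends the constant $\delta_1/2$ above itself. Thus $v(s)\ge\delta_1/2$. The same lemma then gives $\|(v-u)(t)\|_\infty\le\frac12\|(v-u)(s)\|_\infty$. Since $v(t)=v(s)$ and $\|u(t)-u(s)\|_\infty\le d$, we obtain

$$
\|(v-u)(\tau)\|_\infty\le Cd\,e^{-\gamma(\tau-s)},\qquad s\le\tau\le t.\tag{3.12}
$$

Let $w$ be the state with control $\bar\varphi$ and $w(s)=u(s)$. Then $\|w-\bar u\|_\infty\le Cd$. Inequality (3.4) along $u$, optimality on $[s,t]$, and (3.4) along $\bar u$ give, in turn,

$$
\begin{aligned}
J_{s,t}(v,\varphi)&\le J_{s,t}(u,\varphi)+\langle P(s),(v-u)(s)\rangle-\langle P(t),(v-u)(t)\rangle,\\
J_{s,t}(u,\varphi)&\le J_{s,t}(w,\bar\varphi)+\langle P(t),(w-u)(t)\rangle,\\
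J_{s,t}(w,\bar\varphi)&\le(t-s)\bar V+\langle\bar P(s),(u-\bar u)(s)\rangle-\langle\bar P(t),(w-\bar u)(t)\rangle.
\end{aligned}
$$

All the differences of states are $O(d)$. Replacing $P(s)$ and $P(t)$ by $\bar P(s)=\bar P(t)$ therefore costs $O(d^2)$. After this replacement the five products sum to zero, because $v$ and $\bar u$ are periodic. Hence $J_{s,t}(v,\varphi)\le(t-s)\bar V+Cd^2$. Proposition 3.1 gives $\sum_{k=s}^{t-1}\beta_k(v)^2\le Cd^2$, and (3.12) yields (3.11).

*Step 5: conclusion.* Fix $n$ with $R=(n-1)\wedge(N-1-n)\ge L_0$. For $0<\nu\le\gamma$, put $\|x\|_\nu^2=\sum_ke^{-\nu|k-n|}x_k^2$. Young's convolution inequality and (3.10), with $\epsilon$ small, give $\|(d_k)\|_\nu\le C\|\beta\|_\nu$, where $C$ is independent of $\nu$. Next,

$$
\frac{\|\beta\|_\nu^2}{e^\nu-1}=\sum_{r\ge1}e^{-\nu r}\sum_{|k-n|<r}\beta_k^2\le C\|(d_k)\|_\nu^2+C_\nu e^{-\nu R/2}.
$$

Here we used (3.11) on $[n-r,n+r]$ for $L_0\le r\le R$, its case $r=L_0$ for smaller $r$, and boundedness of $\beta_k$ for $r>R$. For small $\nu$, the first term on the right is absorbed by the left-hand side. Thus $d_n\le Ce^{-\nu R/4}$. Together with (3.9), and boundedness near the endpoints, this proves (ii). ∎

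## 4. Application: Pulsed Therapy and the State Constraint

In this section $\Omega,\rho_1,\rho_2,p$ are arbitrary as in (H1). The data that we construct are time-independent, with $a=0$ and with $D,K_1,K_2,K_3$ bounded below by positive constants, as in [1]. A *pulsed control* is periodic, equal to $b$ during a fraction $\theta$ of each period, and zero otherwise.

**Theorem 4.1 (Necessity of concavity).** *If $j$ satisfies (H2) and is not concave, there are such data and an open interval of weights $\kappa$ for which a pulsed control has long-run average cost below $\bar V(\kappa)$. Hence $V_T(u_0)/T\to\bar V(\kappa)$ holds for all time-independent data and all $\kappa$ if and only if $j$ is concave.*

**Theorem 4.2 (Unbounded gain under the constraint).** *Let $j$ and $g$ satisfy (H2), and let $0<\eta<1$. There are such data, constants $\kappa,\zeta>0$ and a constant $u_0>0$ with the following properties. The control $b$ and some pulsed control both satisfy (1.3) for all $t\ge0$. The long-run average cost of this pulsed control is at most $\eta$ times that of every time-independent control satisfying (1.3) for all $t\ge0$.*

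### 4.1. A Tissue That Acts as a Switch

A small, fast-growing core will feed a slow surrounding tissue. A moderate steady dose hardly changes the output of the core, whereas a full dose lowers it. The slow tissue responds only to the time average of this output.

**Proposition 4.1.** *Let $g$ satisfy (H2), let $0<r_0<r_1$, and let $\theta,\epsilon\in(0,1)$. There are data as above, with $b\not\equiv0$, such that:*

*(i) every time-independent control satisfies $\int_\Omega g(u_\varphi)\ge|\Omega|g(r_0)-\epsilon$;*

*(ii) if also $\int_\Omega\varphi\le(1-\epsilon)\int_\Omega b$, then $\int_\Omega g(u_\varphi)\ge|\Omega|g(r_1)-\epsilon$;*

*(iii) for some pulsed control with fraction $\theta$, the state starting from $r_0$ satisfies*

$$
\int_\Omega g(u(t))\le|\Omega|\,g\big(\theta r_0+(1-\theta)r_1\big)+\epsilon\qquad\text{for all }t\ge0.
$$

**Proof.** For time-independent $\varphi$, the function $u_\varphi$ is the unique nonnegative minimiser of

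$$
\mathcal E_\varphi(v)=\int_\Omega\Big(\frac D2|\nabla v|^2+\frac{\varphi-K_2}2v^2+\frac{K_1|v|^{\rho_1+1}}{\rho_1+1}\Big)+\int_\Gamma\frac{K_3|v|^{\rho_2+1}}{\rho_2+1}.
$$

Indeed, a nonnegative minimiser is bounded by truncation and is a steady state, and a positive steady state has negative energy. Fix a small $\epsilon'<\epsilon\wedge(r_1-r_0)$.

*Step 1: a saturating shell.* Let $B_1\subset B_2$ be the centred balls of radii 1 and 2. Let $U_N$ be the positive radial solution of $\Delta U=KU^{\rho_1}$ between them, with $U=N$ on $\partial B_1$ and zero flux on $\partial B_2$. Its value $Y(N)$ on $\partial B_2$ increases with $N$.

Since $U_N'\le0$, we have $U_N''\ge KU_N^{\rho_1}$. Multiplying by $U_N'$ and integrating gives the Keller–Osserman bound [22, 23]

$$
1\le\int_Y^\infty\Big[\frac{2K}{\rho_1+1}\big(s^{\rho_1+1}-Y^{\rho_1+1}\big)\Big]^{-1/2}ds=CY^{-\sigma/2}.
$$

Thus $0<Y(\infty)<\infty$. By scaling $U$, we choose $K$ so that $Y(\infty)=r_1$. Fix $N$ with $Y(N)>r_1-\epsilon'$.

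*Step 2: the isolated core.* On $B_2$, with zero boundary flux, take $K_1=K$ and $K_2=k1_{B_1}$. Take $D=D_0$ on $B_1$ and $D=1$ elsewhere. Let $v_\varphi$ be the steady state given by Lemma 2.2 for a dose $0\le\varphi\le k1_{B_1}$. Comparison in the shell gives $v_\varphi\le r_1$ on $\partial B_2$.

Suppose that the mean of $\varphi$ on $B_1$ is at most $(1-\epsilon')k$. Test the energy with the constant $c=N\sqrt{2/\epsilon'}$. For $k$ large, independently of $D_0$ and $\varphi$,

$$
-\frac k2\int_{B_1}v_\varphi^2\le\mathcal E_\varphi(v_\varphi)\le\mathcal E_\varphi(c)\le-\frac k2|B_1|N^2.
$$

Fix such a $k$. Then $v_\varphi$ and $\int D|\nabla v_\varphi|^2$ are uniformly bounded. As $D_0\to\infty$, every weak $H^1$ limit of such states equals a constant $N'\ge N$ on $B_1$, and equals $U_{N'}$ in the shell. The convergence is uniform on $\partial B_2$. So we can fix $D_0$ such that

$$
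v_\varphi>r_1-\epsilon'\ \text{ on }\partial B_2\qquad\text{whenever}\quad\int\varphi\le(1-\epsilon')k|B_1|.\tag{4.1}
$$

For $\varphi=s1_{B_1}$, the state is radial and continuous in $s$, and it vanishes at $s=k$. Hence there is $b=b_01_{B_1}$, with $0<b_0<k$, such that $v_b=r_0$ on $\partial B_2$. Every $\varphi\le b$ then has $v_\varphi\ge r_0$ there.

Fix $M>\max\{1,r_1,(k/K)^{1/\sigma}\}$. Let $v$ start from $M$, with dose $b$ on $[0,\theta\tau]$ and no dose on $[\theta\tau,\tau]$. In each phase, compare $v$ with the solution restarted from $M$. For large $\tau$, the time average of $v$ on $\partial B_2$ is then at most

$$
r:=\theta r_0+(1-\theta)r_1+\epsilon'.
$$

Fix this period $\tau$.

Finally, shrink space by a factor $\varrho$, multiply $D$ by $\varrho^2$, and translate. Solutions are only rescaled in space. We may therefore replace $B_2$ by a ball $B\Subset\Omega$ with $|B|g(M)\le\epsilon'$.

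*Step 3: the slow tissue under steady doses.* On $\Omega'=\Omega\setminus\overline B$, set $D=\mu$, $K_1=K_2=\mu^2$ and $b=0$. On $\Gamma$, set $K_3=\mu^2$. In the slow time $s=\mu t$, solutions satisfy

$$
\partial_su-\Delta u=O(\mu)\ \text{ in }\Omega',\qquad\partial_{\mathbf n}u=O(\mu)\ \text{ on }\Gamma.\tag{4.2}
$$

These sources change $u$ by $O(\mu)$, uniformly in time, for given values on $\partial B$. To see this, use as a barrier the solution of $-\Delta\chi=1$ with $\partial_{\mathbf n}\chi=1$ on $\Gamma$ and $\chi=0$ on $\partial B$.

Let $\mu\to0$, and let time-independent controls $\varphi_\mu$ converge weakly-* to $\varphi$. The energy of $u_{\varphi_\mu}$ outside $B$ is at least $-C\mu^2$. That of a fixed bounded $H^1$ extension of $v_\varphi$ is $O(\mu)$. Minimality therefore gives $u_{\varphi_\mu}\rightharpoonup v_\varphi$ in $H^1(B)$, and the traces converge in $L^2(\partial B)$.

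By (4.2), $u_{\varphi_\mu}$ converges pointwise in $\Omega'$ to the harmonic extension of $v_\varphi|_{\partial B}$ with zero flux on $\Gamma$. This extension is at least $r_0$. By (4.1), it is at least $r_1-\epsilon'$ under the condition in (ii), which is weakly-* closed. For $\epsilon'$ small, Fatou's lemma and a contradiction argument prove (i) and (ii) for all small $\mu$.

*Step 4: the slow tissue under pulses.* Let $v_\mu$ be the state on $[0,\tau]\times\Omega$ that starts from $M$ with the pulsed control. The energy estimate gives $\int_0^\tau\!\int_\Omega D|\nabla v_\mu|^2\le C$.

In the weak formulation, multiply smooth test functions by a cutoff that equals 1 on $B$ and vanishes at distance $\sqrt\mu$ from it. The terms outside $B$ are then $O(\mu^{1/4})$. By the Aubin–Lions lemma and uniqueness, $v_\mu|_B$ converges to the isolated solution $v$. By interpolation, its trace $Y_\mu$ converges in $L^2((0,\tau)\times\partial B)$.

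Extend $Y_\mu$ periodically. By comparison on each period, the state $u$ starting from $r_0$ satisfies $u\le Y_\mu$ on $\partial B$ at all times. Let $\mathcal K\ge0$ be the Poisson kernel of the heat equation in $\Omega'$, with Dirichlet condition on $\partial B$ and Neumann condition on $\Gamma$. Since $r_0\le r$, (4.2) gives

$$
u(s/\mu,x)\le r+C\mu+\int_0^s\!\!\int_{\partial B}\mathcal K(s',x,x')\Big[Y_\mu\Big(\frac{s-s'}\mu,x'\Big)-r\Big]dx'\,ds'.
$$

For fixed $x\in\Omega'$, the kernel has mass 1 on $(0,\infty)\times\partial B$. Approximate it in $L^1$ by nonnegative continuous functions of compact support. The bracket is bounded and has period $\mu\tau\to0$. Its time average converges in $L^1(\partial B)$ to a nonpositive constant. Hence the integral is at most $o(1)$, uniformly in $s$, and

$$
\limsup_{\mu\to0}\ \sup_{t\ge0}u(t,x)\le r\qquad(x\in\Omega').
$$

The reverse Fatou lemma and $|B|g(M)\le\epsilon'$ prove (iii), for $\epsilon'$ and then $\mu$ small. ∎

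### 4.2. Comparison of the Therapies

Put $E=\int_\Omega b^p/p$. By Jensen's inequality, a time-independent control that violates the condition in Proposition 4.1(ii) has dose cost at least $(1-\epsilon)^pE$. The pulsed control has average dose cost $\theta E$.

**Proof of Theorem 4.1.** Choose $0<r_0<r_1$ with

$$
\Delta=\tfrac12\big(j(r_0)+j(r_1)\big)-j\big(\tfrac12(r_0+r_1)\big)>0.
$$

Apply Proposition 4.1 with $g=j$ and $\theta=\frac12$. Define $\kappa$ by $\kappa|\Omega|\big(j(r_1)-j(r_0)\big)=E$, and divide all costs by $\kappa|\Omega|$.

By (i) and (ii), every time-independent control has average cost at least $j(r_1)-O(\epsilon)$. By (iii), the pulsed control has average cost at most $j(r_1)-\Delta+O(\epsilon)$. For small $\epsilon$ the inequality is strict, and it persists for nearby $\kappa$. The equivalence follows from Theorem 3.2. ∎

**Proof of Theorem 4.2.** Take $u_0=r_0=1$, $r_1=2$ and $\theta=\eta/4$. Choose $\epsilon$ such that $(1-\epsilon)^p\ge\frac12$ and

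$$
\zeta:=|\Omega|g(2-\theta)+\epsilon<|\Omega|g(2)-\epsilon.
$$

Apply Proposition 4.1, and choose $\kappa$ with $\kappa|\Omega|j(M)\le\theta E$. The pulsed control satisfies (1.3) and has average cost at most $2\theta E=\eta E/2$. The control $b$ satisfies (1.3) by comparison.

If a time-independent control satisfies (1.3) for all $t$, then $\int_\Omega g(u_\varphi)\le\zeta$, by Lemmas 2.1 and 2.2. It therefore violates the condition in (ii), and its average cost is at least $E/2$. ∎

**Remark 4.1.** The exceptional weights in Theorem 3.3 do occur. Take $g=j$ concave in the tissue just constructed. By Theorem 3.2, no optimal protocol has burden in $[\zeta,|\Omega|j(2)-\epsilon)$, since the pulsed control would beat it. The optimal burden lies above this interval for small $\kappa$ and below it for large $\kappa$. It equals $\bar V'(\kappa)$ wherever this derivative exists, so $\bar V$ has a corner.

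## 5. Conclusion and Perspectives

For the model of [1], concavity of the burden is exactly the condition under which continuous therapy is long-run optimal in every time-independent tissue. When the burden counts cells and the weight is not exceptional, optimally treated tumours settle down without any state constraint. With the quadratic burden, or with a constraint imposed at all times, pulses can be strictly better. A constraint introduced to suppress fluctuations can thus make a fluctuating dose necessary for optimality.

The positive results rely on a dose that can be chosen independently at each point, and on a single cell type. The examples rely on strong heterogeneity. We have not obtained a convergence rate when eradication is optimal, nor determined how much heterogeneity is needed before pulses win.

## Appendix A. Proofs of the Results of Section 2

Let $u$ be a state and $v$ a supersolution for the same control, with $v(0)\ge\vartheta_0u(0)$ and $0<\vartheta_0\le1$. Define $\vartheta$ by

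$$
\vartheta'=(\inf K_1)\big(\min u(t)\big)^\sigma\vartheta(1-\vartheta^\sigma),\qquad\vartheta(0)=\vartheta_0.
$$

Substitution shows that $\vartheta u$ is a subsolution. On the boundary, this uses $\vartheta^{\rho_2}\le\vartheta$. Hence

$$
v\ge\vartheta u.\tag{A.1}
$$

### A.1. Proof of Lemma 2.1

(i) By the triangle inequality we may assume $u(0)=M$, and we take $\vartheta_0=\delta/M$. By (A.1), $d(t)=\|u(t)-v(t)\|_\infty$ satisfies $d\le(1-\vartheta)\max u$. By (S3),

$$
\vartheta'\ge c(\max u)^\sigma(1-\vartheta)\ge c\,d^{\sigma+1}/M.
$$

Integrate in time and use $\vartheta\le1$. The assertion on $j$ follows from its uniform continuity on $[0,M]$.

(ii) By (A.1), $v\ge\delta^2/M$ on $[0,t]$. Apply (A.1) to $(u,v)$ and to $(v,u)$, with $\vartheta_0=(1+\|u(0)-v(0)\|_\infty/\delta)^{-1}$. In both cases $1-\vartheta(t)\le e^{-\gamma t}(1-\vartheta_0)$, which proves the estimate.

(iii) By comparison, it suffices to treat $q=0$ and $y\ge0$. Then

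$$
\frac d{dt}\int_\Omega uy=\int_\Omega\big(f(u)-uf'(u)\big)y+\int_\Gamma\big(uh'(u)-h(u)\big)y\ge\sigma(\inf K_1)\delta^\sigma\int_\Omega uy.
$$

So $y$ decays exponentially in $L^1$, backward in time. By (S2) it also decays in $L^\infty$. ∎

### A.2. Proof of Lemma 2.2

Since $U(L)\le M$, the sequence $U(\cdot+nL)$ decreases. By (S2) and (S3), its limit is a periodic solution that is zero or strictly positive. For time-independent data and control, $U$ is nonincreasing in $t$, so the limit is steady.

If $u_\varphi>0$, apply (A.1) with $u=u_\varphi$. Then $\vartheta\to1$, so every strictly positive periodic supersolution dominates $u_\varphi$. Conversely, every periodic solution is at most $M$, by comparison with a logistic equation, and hence at most $u_\varphi$. This proves uniqueness.

Finally, let $\varphi_n\to\varphi$ weakly-*. Every limit point of $u_{\varphi_n}$ is a periodic solution for $\varphi$, so it equals $0$ or $u_\varphi$. Suppose $u_\varphi>0$. By (A.1), the state starting from $u_\varphi(0)/2$ strictly exceeds its initial value at some time $kL$. By (S2), the same holds for $\varphi_n$ when $n$ is large. Iterating gives $u_{\varphi_n}(0)\ge u_\varphi(0)/2$, which excludes the limit $0$. ∎

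## References

[1] D. Lassounon, A. Belmiloudi, M. Haddou, Optimal control problem with mixed control and state constraints for cancer chemotherapy and treatment optimization, arXiv:2606.21765.

[2] V. Hutson, W. Shen, G. T. Vickers, Estimates for the principal spectrum point for certain time-dependent parabolic operators, *Proc. Amer. Math. Soc.* 129 (2001).

[3] I. M. Bulai, F. Gladiali, B. Pellacci, Optimization of the total tumor population under Gompertz growth, arXiv:2607.24468.

[4] E. Trélat, C. Zhang, E. Zuazua, Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces, *SIAM J. Control Optim.* 56 (2018).

[5] D. Pighin, The turnpike property in semilinear control, arXiv:2004.03269.

[6] E. Trélat, X. Zeng, C. Zhang, Global exponential turnpike properties for optimal control of the viscous Burgers equation, arXiv:2607.28042.

[7] C. Esteve-Yagüe, B. Geshkovski, D. Pighin, E. Zuazua, Turnpike in Lipschitz-nonlinear optimal control, arXiv:2011.11091.

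[8] E. Trélat, C. Zhang, Integral and measure-turnpike properties for infinite-dimensional optimal control systems, arXiv:1705.02762.

[9] I. Mazari, D. Ruiz-Balet, Quantitative stability for eigenvalues of Schrödinger operator, quantitative bathtub principle and application to the turnpike property for a bilinear optimal control problem, arXiv:2010.10798.

[10] G. Lamonaca, I. Mazari-Fouquer, G. Nadin, Uniqueness and attractiveness of stationary solutions in a harvesting mean field game, arXiv:2610.35202.

[11] R. F. Hartl, A simple proof of the monotonicity of the state trajectories in autonomous control problems, *J. Econom. Theory* 41 (1987).

[12] D. M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.* 26 (1978).

[13] R. Amir, Sensitivity analysis of multisector optimal economic dynamics, *J. Math. Econom.* 25 (1996).

[14] J. Moser, Minimal solutions of variational problems on a torus, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 3 (1986).

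[15] R. Mañé, Generic properties and problems of minimizing measures of Lagrangian systems, *Nonlinearity* 9 (1996).

[16] G. G. Lorentz, An inequality for rearrangements, *Amer. Math. Monthly* 60 (1953).

[17] F. He, A. Leung, S. Stojanovic, Periodic optimal control for parabolic Volterra–Lotka type equations, *Math. Methods Appl. Sci.* 18 (1995).

[18] D. G. Aronson, J. Serrin, Local behavior of solutions of quasilinear parabolic equations, *Arch. Rational Mech. Anal.* 25 (1967).

[19] N. S. Trudinger, Pointwise estimates and quasilinear parabolic equations, *Comm. Pure Appl. Math.* 21 (1968).

[20] P. Hess, *Periodic-Parabolic Boundary Value Problems and Positivity*, Longman, 1991.

[21] F. Tröltzsch, *Optimal Control of Partial Differential Equations*, American Mathematical Society, 2010.

[22] J. B. Keller, On solutions of $\Delta u=f(u)$, *Comm. Pure Appl. Math.* 10 (1957).

[23] R. Osserman, On the inequality $\Delta u\ge f(u)$, *Pacific J. Math.* 7 (1957).
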